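\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newcommand{\ALG}{\textsf{ALG}}
\newcommand{\OPT}{\textsf{OPT}}

\title{A Short Proof of the Deterministic Lower Bound for\\ Unweighted Throughput Scheduling with Revoking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unweighted throughput scheduling on one machine in the \emph{preemption-revoke} model, in which an interrupted job can never be run again. He~\cite{He25} proved that, for every $k$, each deterministic online algorithm can be held to at most one completed job on an instance whose optimum is at least $k$.

We give a simpler proof. Each job is half as long as its window. The next window is the second quarter of the current one if the algorithm starts the job in the first quarter, and the third quarter otherwise. All jobs fit in an offline schedule, but all jobs completed online must run during one common interval.

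Small changes to the proof give the same bound when the slack is any fixed fraction $\delta\in(0,1]$ of the processing time, and recover the deterministic bound $1/(k+1)$ of Borodin, He and Mottu~\cite{BHM26} for at most $k$ distinct processing times.
\end{abstract}

\section{Introduction}

In unweighted throughput scheduling, jobs with deadlines arrive over time at a single machine, and the goal is to finish as many of them on time as possible. What an online algorithm can guarantee depends on the fate of an interrupted job. In the \emph{preemption-resume} model the job keeps its progress, in the \emph{preemption-restart} model it may begin again from scratch, and in the \emph{preemption-revoke} model it is discarded. Deterministic algorithms are known to have no constant competitive ratio in the last model. This paper gives a short proof of that fact.

\subsection{Related Work}

When no job has slack, revoking suffices for an optimal online algorithm, by Faigle and Nawijn~\cite{FN95}. For arbitrary slack, Hoogeveen, Potts and Woeginger~\cite{HPW00} showed that the best deterministic ratio with restarts is $1/2$.

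The theorem we reprove is due to He~\cite[Theorem~2]{He25}. That proof nests the job windows. It releases each new job just after the algorithm starts the previous one or, if this never happens, just after the previous one expires. The analysis consists of a lemma on gaps in a window, a three-job base case, and an induction with a three-part hypothesis that follows the algorithm's choices.

The closest work is that of Borodin, He and Mottu~\cite[Section~3]{BHM26}, who showed that the best deterministic ratio with at most $k$ distinct processing times is exactly $1/(k+1)$. Their lower bound is the only other proof of He's theorem that we know. It hides a recursively built gadget inside the execution of a longer job. Each level has three cases, according to when the longer job is started. Two of them place the gadget at a suitably small offset from the start time, and all three split further according to whether the job is kept or revoked.

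\subsection{Our Contribution}

From these two proofs we keep the nested windows and the idea of running each job offline on one side of the next window. Comparing the start time with fixed thresholds also appears in~\cite{BHM26}. The simplification comes from two changes.

First, the next window does not need to follow the algorithm's start time. For a job that fills half of its window, one of two \emph{fixed} intervals always works, and a single yes-or-no question selects it. This removes the small offsets and the gap lemma, and a job that is never started needs no case of its own.

Second, we look only at the jobs that the algorithm completes, and observe that their executions share an interval. This replaces the induction over the algorithm's decisions to keep, revoke or ignore jobs. Forcing online executions to overlap is a familiar idea in lower bounds for non-preemptive machine minimization; see Saha~\cite{Saha13}.

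The result is Theorem~\ref{thm:main}, whose proof relies on no other result. Its jobs have slack equal to their processing time, whereas both earlier constructions use larger slack. Section~\ref{sec:refine} adapts the proof to any fixed ratio $\delta\in(0,1]$ of slack to processing time and, separately, to the sharp bound of~\cite{BHM26}.

\section{Preliminaries}

\subsection{Problem Definition}

A job $J=(r,p,s)$ has release time $r$, processing time $p>0$ and slack $s\ge0$. Its \emph{window} is $[r,r+p+s)$. To complete $J$, the machine must run it throughout an interval $[a,a+p)$ with $r\le a\le r+s$. The machine runs at most one job at a time. An online algorithm learns of a job at its release time, so its behavior before time $t$ depends only on the jobs released before $t$.

\subsection{The Preemption-Revoke Model}

The algorithm may idle, and it may abandon the running job whenever it likes. However, \emph{each job can be started at most once}. In particular, a job that is started at time $a$ and eventually completed runs throughout $[a,a+p)$.

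\subsection{Notation and Convention on Competitive Ratios}

We write $\ALG$ for a deterministic online algorithm and $\OPT$ for an optimal offline schedule, and $\ALG(I)$ and $\OPT(I)$ for the numbers of jobs they complete on an instance $I$. The algorithm has a \emph{constant competitive ratio} if there are constants $c>0$ and $b\ge0$ such that $\ALG(I)\ge c\cdot\OPT(I)-b$ for all $I$.

\section{A Warm-Up Lower Bound}

Two jobs illustrate the idea. Release a job of length $2$ with window $[0,4)$. If $\ALG$ starts it before time $1$, completing it will occupy $[1,2)$. Otherwise, completing it will occupy $[2,3)$. Give a second job this unit interval as its window. Then $\ALG$ cannot complete both jobs, while $\OPT$ can, as Figure~\ref{fig:quarters} shows. The general proof repeats this step.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.2cm,y=0.75cm]
\begin{scope}
  \fill[black!15] (1,0) rectangle (2,2.5);
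  \draw (0,0) -- (4,0);
  \foreach \t in {0,...,4} {\draw (\t,0.12) -- (\t,-0.12) node[below] {$\t$};}
  \draw[very thick,|-|] (0.5,2) -- (2.5,2);
  \draw[very thick,|-|] (2,1) -- (4,1);
  \node[left] at (-0.2,2) {$\ALG$};
  \node[left] at (-0.2,1) {$\OPT$};
  \node at (2,3.1) {started before time $1$};
\end{scope}
\begin{scope}[shift={(6,0)}]
  \fill[black!15] (2,0) rectangle (3,2.5);
  \draw (0,0) -- (4,0);
  \foreach \t in {0,...,4} {\draw (\t,0.12) -- (\t,-0.12) node[below] {$\t$};}
  \draw[very thick,|-|] (1.5,2) -- (3.5,2);
  \draw[very thick,|-|] (0,1) -- (2,1);
  \node[left] at (-0.2,2) {$\ALG$};
  \node[left] at (-0.2,1) {$\OPT$};
  \node at (2,3.1) {not started before time $1$};
\end{scope}
\end{tikzpicture}
\caption{Executions of the first job. The next window is shaded. If $\ALG$ completes the job, its execution covers that window; the execution in $\OPT$ avoids it.}
\label{fig:quarters}
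\end{figure}

\section{No Constant Competitive Ratio}

\begin{theorem}[He~\cite{He25}]\label{thm:main}
For every deterministic online algorithm $\ALG$ in the preemption-revoke model and every $k\ge1$, there is an instance of $k$ jobs on which $\OPT$ completes all $k$ and $\ALG$ completes at most one. Consequently, $\ALG$ has no constant competitive ratio.
\end{theorem}

\begin{proof}
Let $W_1=[0,4^k)$. For $i=1,\dots,k$, release a job $J_i$ with window $W_i$ and processing time $|W_i|/2$, cut $W_i$ into four half-open quarters, and set
\[
W_{i+1}=
\begin{cases}
\text{the second quarter of $W_i$} & \text{if $\ALG$ starts $J_i$ in the first quarter,}\\
\text{the third quarter of $W_i$} & \text{otherwise.}
\end{cases}
\]
No later job is released before the first quarter ends, so the choice is made in time and later jobs cannot affect it. As $\ALG$ is deterministic, this defines a fixed instance.

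\medskip
\emph{What $\OPT$ can do.} Run $J_i$ in the half of $W_i$ that does not contain $W_{i+1}$. All later windows lie in $W_{i+1}$, so these $k$ executions are disjoint.

\medskip
\emph{What $\ALG$ can do.} Suppose that $\ALG$ completes $J_i$, and measure time so that $W_i=[0,4)$. Then $J_i$ runs throughout $[a,a+2)$, where $a\in[0,2]$ is its only start time. This interval contains $[1,2)$ if $a<1$ and contains $[2,3)$ if $a\ge1$; that is, it contains $W_{i+1}$. Hence every job that $\ALG$ completes runs throughout the nonempty interval $W_{k+1}$, and there is at most one such job.
\end{proof}

\subsection{Two Refinements}\label{sec:refine}

The proof of the main theorem is complete. We now show that the same method gives two stronger statements. The first lets the slack be an arbitrarily small positive fraction of the processing time.

\begin{theorem}\label{thm:slack}
For every $\delta\in(0,1]$, Theorem~\ref{thm:main} holds with instances in which every job $(r,p,s)$ satisfies $s=\delta p$.
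\end{theorem}

\begin{proof}
Given $W_i$, let $J_i=(r,p,s)$ be the job with this window and $s=\delta p$, and set
\[
W_{i+1}=
\begin{cases}
[r+s/2,\;r+s) & \text{if $\ALG$ starts $J_i$ before time $r+s/2$,}\\
[r+p,\;r+p+s/2) & \text{otherwise.}
\end{cases}
\]
Since $0<s\le p$, both intervals are nonempty, lie in $W_i$, and begin no earlier than $r+s/2$. To avoid $W_{i+1}$, $\OPT$ starts $J_i$ at $r+s$ in the first case and at $r$ in the second.

Suppose that $\ALG$ completes $J_i$ in $[a,a+p)$. In the first case $a<r+s/2$ and $a+p\ge r+p\ge r+s$. In the second, $a\le r+s\le r+p$ and $a+p\ge r+s/2+p$. So the execution contains $W_{i+1}\supseteq W_{k+1}$, and we conclude as before.
\end{proof}

The second refinement gains one job without using another processing time. Here the slack is unrestricted. As in~\cite{BHM26}, we finish with two jobs of equal length.

\begin{theorem}[Borodin, He and Mottu~\cite{BHM26}]\label{thm:lengths}
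For every deterministic online algorithm $\ALG$ in the preemption-revoke model and every $k\ge1$, there is an instance with at most $k$ distinct processing times on which $\OPT$ completes $k+1$ jobs and $\ALG$ completes at most one.
\end{theorem}

\begin{proof}
Release $J_1,\dots,J_{k-1}$ as in the proof of Theorem~\ref{thm:main}, and measure time so that $W_k=[0,5)$. Release $A=(0,2,3)$. If $\ALG$ starts $A$ before time $1$, release $B=(1,2,0)$; otherwise release $B=(2,2,0)$.

$\OPT$ runs the jobs $J_i$ outside $W_k$ as before. In the first case it runs $B$ in $[1,3)$ and $A$ in $[3,5)$. In the second it runs $A$ in $[0,2)$ and $B$ in $[2,4)$.

If $\ALG$ completes $A$, it starts $A$ in $[0,1)$ in the first case and in $[1,3]$ in the second. Either way this execution meets the only feasible execution of $B$, so $\ALG$ does not complete both. Any $J_i$ that $\ALG$ completes runs throughout $W_k$, which excludes $A$, $B$ and every other $J_j$.
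\end{proof}

\section{Conclusions and Discussion}

The lower bound needs only one bit of information about the algorithm per job. For each $k$, the proof of Theorem~\ref{thm:main} gives a fixed family of $2^{k-1}$ instances, with integer data at most $4^k$, that contains a bad instance for every deterministic algorithm. The ban on restarts is used once, to identify the start that the adversary observes with the start of the completed execution. With restarts, a job started in the first quarter could be run again in the second half, exactly where $\OPT$ runs it.

He~\cite{He25} asked whether the restriction $s<2p$ permits a constant deterministic ratio. The nested jobs of~\cite{BHM26}, apart from the final pair, already satisfy $p<s<2p$, so a negative answer is implicit there. Theorem~\ref{thm:slack} shows that the answer remains negative under $s\le\delta p$ for every $\delta>0$, although an optimal online algorithm exists for $\delta=0$~\cite{FN95}. Our instances depend on the algorithm's decisions, and we make no claim about randomized algorithms against an oblivious adversary.

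\end{document}
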